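# A Sharp Integral Test for Removing the Viscosity Term from a Split Inclusion and Split Fixed Point Iteration with Odd Domain Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Zhao proved that a viscosity iteration with non-summable weights converges strongly to a common solution of a split variational inclusion problem and a split fixed point problem. We study summable weights, including zero weights, when the origin is a solution and the two operators on the domain space are odd. Suppose that the averaged mapping $U$ on the range space satisfies $\langle y-Uy,y\rangle\ge\mu(\|y\|)\|y\|^2$, where $0\le\mu\le1/2$ is nondecreasing. We show that strong convergence holds for all such data if and only if
$$\int_0^{1/2}\frac{\sqrt{\mu(t)}}{t\log(1/t)}\,dt=\infty .$$
For $\mu(t)$ of order $(\log\log(1/t))^{-p}$, the critical exponent is $p=2$. In the counterexamples, the domain operators are linear and the range space is the real line.

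## Keywords

Split Variational Inclusion Problem, Split Fixed Point Problem, Averaged Mapping, Strong Convergence, Integral Test

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $L=\|A\|^2$. The mappings $S:H_1\to H_1$ and $U:H_2\to H_2$ are averaged. The operators $B_i:H_i\to2^{H_i}$ are maximal monotone, with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, $\lambda>0$. An operator $M$ is odd if $M(-x)=-M(x)$.

The split fixed point problem and the split variational inclusion problem ask, respectively, for a point of
$$F=\{x:Sx=x,\ UAx=Ax\},\qquad \Gamma=\{x:0\in B_1x,\ 0\in B_2Ax\}.$$
Censor and Segal [1] studied the first problem, for directed operators, through the iteration
$$x_{n+1}=S\big(x_n-\tau A^*(I-U)Ax_n\big).\tag{1.1}$$
Byrne *et al.* [2] treated the second by
$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big).\tag{1.2}$$
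Following Kazmi and Rizvi [3], Wang, Zhao and Zhao [4] joined the two steps and added a contraction $f$:
$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),\\ y_n=S\big(u_n-\tau A^*(I-U)Au_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\qquad \gamma,\tau\in(0,1/L).\tag{1.3}$$
They obtained strong convergence when $\Gamma\cap F\ne\varnothing$, $\alpha_n\to0$, $\sum|\alpha_n-\alpha_{n-1}|<\infty$ and $\sum\alpha_n=\infty$.

Without a viscosity term, iterates of averaged mappings may converge only weakly. Examples were given by Genel and Lindenstrauss [5], Güler [6] and Hundal [7], and recently in [8] [9]. On the other hand, Baillon, Bruck and Reich [10] proved strong convergence for odd averaged mappings, and this is applied to (1.2) in [2]. In their strong ergodic theorem, Brézis and Browder [11] relaxed oddness to an inequality whose error is a constant multiple of the loss in squared norm.

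In (1.3), both range operators act through the same $A$. A contractive $U$ can therefore compensate for a $B_2$ that is not odd. Example 3.1 of [4] contains such a pair on $H_2=\mathbb R$, namely $Uy=\frac34y$ and
$$B(y)=\{0\}\ \ (y<0),\qquad B(0)=[0,1],\qquad B(y)=\{1\}\ \ (y>0).\tag{1.4}$$

We determine how much contraction this compensation requires. A *gauge* is a bounded nondecreasing function $\mu:[0,\infty)\to[0,\infty)$. Put
$$\mathcal I(\mu)=\int_0^{1/2}\frac{\sqrt{\mu(t)}}{t\log(1/t)}\,dt .$$
Theorem 3.1 gives strong convergence with summable weights when $S$ and $B_1$ are odd, the origin is a solution, and $U$ contracts towards the origin with a gauge for which $\mathcal I(\mu)=\infty$. Theorem 3.2 gives a counterexample for every gauge with $\mathcal I(\mu)<\infty$, using $B_1=0$, a linear $S$ and the operator (1.4). A positive constant gauge falls within the condition of [11]. To our knowledge, the exact boundary for vanishing gauges has not been found before.

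## 2. Preliminaries

The letter $C$ denotes constants that do not depend on the running indices. We use the following standard facts [12].

**Proposition 2.1.** (i) A mapping $V$ is averaged if and only if $I-V$ is inverse strongly monotone with a constant greater than $1/2$. If also $V0=0$, then $\|x-Vx\|^2\le C(\|x\|^2-\|Vx\|^2)$.

(ii) A finite composition of averaged mappings is averaged. If the factors have common fixed points, these are exactly the fixed points of the composition.

(iii) The iterates of an averaged mapping that has a fixed point converge weakly to a fixed point.

Put $G_1=I-J_\lambda^{B_2}$, $G_3=I-U$, $\gamma_1=\gamma$, $\gamma_3=\tau$, and
$$T_i=I-\gamma_iA^*G_iA\ \ (i=1,3),\qquad T_2=J_\lambda^{B_1},\qquad T_4=S,\qquad T=T_4T_3T_2T_1 .$$
All these mappings $T_i$ and $T$ are averaged, and $y_n=Tx_n$ in (1.3). If $0\in\Gamma\cap F$, expanding $\|T_ix\|^2$ gives
$$\|G_iAx\|^2\le2\langle G_iAx,Ax\rangle\le\frac{\|x\|^2-\|T_ix\|^2}{\gamma_i(1-\gamma_iL)}\qquad(i=1,3).\tag{2.1}$$
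In particular, $Fix(T)=\Gamma\cap F$.

**Lemma 2.1.** Let $0\in\Gamma\cap F$, let $f$ have contraction constant $\alpha<1$, and let $\alpha_n\in[0,1)$. Then (1.3) is bounded, and
$$\|x_n-T^{n-m}x_m\|\le2\max\Big\{\|x_m\|,\frac{\|f(0)\|}{1-\alpha}\Big\}\sum_{j\ge m}\alpha_j\qquad(n\ge m).$$

**Proof.** The closed ball about $0$ whose radius is the displayed maximum is invariant under $f$ and $T$. So for $j\ge m$, the error $\|x_{j+1}-Tx_j\|$ is at most $\alpha_j$ times its diameter. These errors add, since $T$ is nonexpansive. ∎

For $c>0$ and $\varrho>1$, the measure $dt/(t\log(1/t))$ gives mass $\log\varrho$ to each interval $[e^{-c\varrho^{k+1}},e^{-c\varrho^k}]$. Hence
$$\mathcal I(\mu)<\infty\iff\sum_k\sqrt{\mu\big(e^{-c\varrho^k}\big)}<\infty.\tag{2.2}$$

**Lemma 2.2.** (Nevanlinna; see [13], Chapter 3.) Let $Z$ be holomorphic with nonnegative real part on $\operatorname{Re}s>0$, and suppose that $0\le sZ(s)\le c$ for real $s>0$. Then $Z(s)=\int_{\mathbb R}(s+\mathrm i\xi)^{-1}d\nu(\xi)$ for a positive measure $\nu$ of mass at most $c$.

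Fourier transforms on $\mathbb Z$ and on $\mathbb Z_P=\mathbb Z/P\mathbb Z$ are unnormalized: $\hat g(\xi)=\sum_tg(t)e^{-\mathrm it\xi}$. Norms of sequences are $\ell^2$ norms.

**Lemma 2.3.** (i) (Singer [14].) Let $q$ be prime, $n\ge3$ and $P=(q^n-1)/(q-1)$. There is a set $D\subset\mathbb Z_P$ with $(P-1)/q$ elements such that $|\widehat{1_D}|^2=q^{n-2}$ at all nonzero frequencies.

(ii) ([15], Chapter 8.) Let $\psi$ be a character of order four modulo a prime $p\equiv1\pmod4$, with $\psi(0)=0$. The transforms of $\psi$ and $\bar\psi$ are $g\bar\psi$ and $g'\psi$, where $|g|=|g'|=\sqrt p$ and $g/g'=\pm\varpi/\sqrt p$. Here the Jacobi sum $\varpi=\sum_t\psi(t)\psi(1-t)$ is a Gaussian integer with $|\varpi|^2=p$.

(iii) (Kubilius's theorem on Gaussian primes in shrinking sectors; see the introduction of [16].) There is $\delta\in(0,1/4)$ such that, for all large $X$, at least $\sqrt X$ primes in $(\sqrt X,X]$ have the form $a^2+b^2$ with $|\arg(a+\mathrm ib)-\pi/4|\le X^{-\delta}$.

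We need two-valued periodic sequences whose spectra are almost disjoint and together almost flat. Functions $\sigma_1,\dots,\sigma_m:\mathbb Z_P\to\{\theta,-1/\theta\}$ form a *$(P,m,\theta,\varepsilon)$-code* if there are real functions $\beta_1,\dots,\beta_m$ on $\mathbb Z_P$ with
$$\sum_j|\hat\beta_j|\le1\ \text{ pointwise},\qquad\sum_j\Big\|\beta_j-\frac{\sigma_j}{\sqrt{mP}}\Big\|^2\le\varepsilon^2.\tag{2.3}$$
Parseval's identity then gives $\sum_j\|\beta_j\|^2\le1$. Difference sets and power residues are classical tools for designing such sequences [17].

**Lemma 2.4.** (i) For $q$ and $P$ as in Lemma 2.3(i), there is a $(P,1,\sqrt{q-1},1/P)$-code whose single function has mean $O(1/P)$.

(ii) For all large $n$ there is a $(P,2^n,1,2^{-n})$-code with $2^n\le P\le2^{Cn^2}$.

**Proof.** (i) Put $\sigma=(q1_D-1)/\sqrt{q-1}$. Then $\hat\sigma(0)=-1/\sqrt{q-1}$, and $|\hat\sigma|^2=P+1/(q-1)$ elsewhere. Take $\beta=\sigma/\sqrt{P+1}$. The error is at most $\sqrt{1+1/P}-1\le1/P$.

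(ii) Take two distinct primes $p,p'$ from Lemma 2.3(iii), and a character of order four modulo each. The arguments of the two Jacobi sums lie within $X^{-\delta}$ of odd multiples of $\pi/4$. After conjugating one character if necessary, the argument of their product lies within $2X^{-\delta}$ of $\pm\pi/2$.

Let $P=pp'$, and let $\psi$ be the product character on $\mathbb Z_p\times\mathbb Z_{p'}\cong\mathbb Z_P$. The transforms of $\psi$ and $\bar\psi$ are $g\bar\psi$ and $g'\psi$, where $|g|=|g'|=\sqrt P$ and $\mathrm ig/g'$ is within $2X^{-\delta}$ of $1$ or $-1$.

The functions $s_\pm=\operatorname{Re}((1\pm\mathrm i)\psi)$ take values in $\{1,-1\}$ on the units. They and their transforms vanish off the units. On the units, $\psi^2\in\{1,-1\}$ and
$$|\hat s_\pm|=\sqrt{P/2}\,\big|\psi^2\pm\mathrm ig/g'\big|,\qquad\text{so}\qquad|\hat s_+|+|\hat s_-|\le\sqrt{2P}\,(1+2X^{-\delta}).$$
Obtain $\beta_\pm$ by dividing $s_\pm$ by the last bound, and $\sigma_\pm$ by replacing the zeros of $s_\pm$ by $1$. The non-units have density at most $2X^{-1/2}$, so this is a $(P,2,1,4X^{-\delta})$-code.

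Now take the tensor product of $n$ such codes, built from $2n$ distinct primes. The product group is cyclic, and the first condition in (2.3) is preserved. In each factor, the vectors $(\beta_\pm)$ and $(\sigma_\pm/\sqrt{2P})$ have norm at most one, so the total error is at most $4nX^{-\delta}$. The period lies between $X^n$ and $X^{2n}$. Choose $X=4^{n/\delta}$. ∎

## 3. Main Results

We first prove that divergence of the integral suffices. As in [10] [11], the proof follows the quantities $\|x_n+x_{n+h}\|$.

**Theorem 3.1.** Let $S$ and $B_1$ be odd, and let $0\in\Gamma\cap F$. Suppose that
$$\langle y-Uy,y\rangle\ge\mu(\|y\|)\|y\|^2\qquad(y\in H_2)\tag{3.1}$$
for a gauge with $\mathcal I(\mu)=\infty$. Then, for every contraction $f$, every summable sequence $\{\alpha_n\}\subset[0,1)$ and every $x_0$, the sequence $\{x_n\}$ in (1.3) converges strongly to a point of $\Gamma\cap F$.

**Proof.** If all orbits of $T$ converge strongly, Lemma 2.1 shows that (1.3) is Cauchy and that its distance to $Fix(T)$ tends to zero. We may therefore assume that $x_n=T^nx_0$. This sequence has a weak limit $z\in\Gamma\cap F$.

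**Step 1.** We bound the terms in one sweep. Write $x_n^0=x_n$ and $x_n^i=T_ix_n^{i-1}$, and put
$$\eta_n=\big(\|x_n\|^2-\|x_{n+1}\|^2\big)^{1/2}+\frac1{n+2}.$$
Then $\eta\in\ell^2$. Proposition 2.1 and (2.1) give $\|x_n^i-x_n\|\le C\eta_n$ for all $i$, and $\|G_iAx_n^{i-1}\|\le C\eta_n$ for $i=1,3$.

By (2.1) and (3.1), $\mu(\|Ax_n^2\|)\|Ax_n^2\|^2\le C\eta_n^2$. The gauge is positive on $(0,\infty)$, since $\mathcal I(\mu)=\infty$. Distinguishing whether $\|Ax_n^2\|$ exceeds $1/(n+2)$, we obtain
$$\|Ax_n^i\|\le C\eta_n\,\mu\big(\tfrac1{n+2}\big)^{-1/2}\qquad(0\le i\le4).$$

**Step 2.** We estimate $D(n,h)=\|x_{n+h}-x_n\|^2$. For $i=2,4$, oddness gives $\|T_ix+T_ix'\|\le\|x+x'\|$. For $i=1,3$, expansion gives
$$\begin{aligned}\|T_ix+T_ix'\|^2\le{}&\|x+x'\|^2+C\big(\|G_iAx\|^2+\|G_iAx'\|^2\big)\\&+C\big(\|G_iAx\|\|Ax'\|+\|G_iAx'\|\|Ax\|\big).\end{aligned}$$
By Step 1 and the parallelogram law,
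$$D(n,h)-D(n+1,h)\le C(\eta_n^2+\eta_{n+h}^2)+C\eta_n\eta_{n+h}\,\mu\big(\tfrac1{n+h+2}\big)^{-1/2}.\tag{3.2}$$
The numbers $\|x_{n+1}-x_n\|$ are nonincreasing and square summable, so $D(n,h)\le Ch^2/n$.

Put $n_k=2^{2^k}$, and let $n_k\le h<2n_k$ and $j<n_k^3$. Summing (3.2) over $j\le n<n_k^3$ yields
$$D(j,h)\le\frac C{n_k}+C\sum_{n\ge j}\eta_n^2+\frac C{\sqrt{\mu(1/n_{k+2})}}\sum_{n<n_k^3}\eta_n\eta_{n+h}.\tag{3.3}$$

**Step 3.** We choose $h$. By the Cauchy-Schwarz inequality, $\sum_{n<n_{k-1}}\eta_n\le Cn_k^{1/4}$, and the mean of $\eta_{n+h}$ over $h\in[n_k,2n_k)$ is at most $Cn_k^{-1/2}$. Hence some $h_k$ in this range satisfies
$$\sum_{n<n_k^3}\eta_n\eta_{n+h_k}\le\epsilon_k:=Cn_k^{-1/4}+\sum_{n_{k-1}\le n<n_{k+2}}\eta_n^2 .$$
Here $\sum\epsilon_k<\infty$, whereas $\sum\sqrt{\mu(1/n_{k+2})}=\infty$ by (2.2). So the last term of (3.3), with $h=h_k$, tends to zero along a subsequence. By weak lower semicontinuity of the norm,
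$$\|z-x_j\|^2\le\liminf_kD(j,h_k)\le C\sum_{n\ge j}\eta_n^2 .$$
The right side tends to zero as $j\to\infty$. ∎

We now show that the integral condition cannot be weakened.

**Theorem 3.2.** Let $\mu$ be a gauge with $\mathcal I(\mu)<\infty$. There are a separable Hilbert space $H_1$, a linear functional $A:H_1\to\mathbb R$ with $0<\|A\|\le1/2$, and a linear firmly nonexpansive $S$ with $Fix(S)=\{0\}$, with the following property.

Let $B_1=0$, let $B_2$ be the operator (1.4), and let $U:\mathbb R\to\mathbb R$ be any averaged mapping with
$$|y-Uy|\le\mu(|y|)|y|\qquad(y\le0).\tag{3.4}$$
Let $\lambda>0$ and $\gamma,\tau\in(0,1)$, let $f$ be constant, and let $\{\alpha_n\}\subset[0,1)$ be summable. Then $\Gamma\cap F=\{0\}$, and for some $x_0$ the sequence $\{x_n\}$ in (1.3) converges weakly but not strongly.

The construction borrows two ideas from circuit and feedback theory: positive real impedances [18], and correlations between the input and output of a monotone element [19]. Informally, (1.4) is a diode with current $a_n$ and reverse voltage $v_n$. The linear part converts a train of short pulses into long two-valued signals, and the diode rectifies these into a train of much longer pulses.

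**Proof.** There are seven steps. Intervals of time consist of integers.

**Step 1.** We choose the parameters. Put
$$\mu_k=\mu(\exp(-1.1^k)),\qquad\bar R_k=\big(\sqrt{\mu_k}+k^{-2}\big)^{-1}.$$
Then $\bar R_k$ is nondecreasing, $\bar R_k\le k^2$, and $\sum1/\bar R_k<\infty$ by (2.2).

All indices $k$ start at a sufficiently large $k_0$. Let $R_{k_0}=1$ and $R_{k+1}=\theta_k^2R_k$, where $\theta_k=\sqrt2$ if $k$ is odd and $2R_k\le\bar R_k$, and $\theta_k=1$ otherwise. Thus $1\le R_k\le\bar R_k$. The doubling indices contribute at most $2$ to $\sum1/R_k$. At the other odd indices $1/R_k<2/\bar R_k$, and at even indices $R_k=R_{k+1}$. Therefore
$$\sum_k\Big(\frac1{R_k}+\mu_kR_k\Big)<\infty.\tag{3.5}$$

Let $N_k=16^k$. By Lemma 2.4, choose a $(P_k,m_k,\theta_k,2^{-k})$-code with $P_k\ge2^k$ as follows.

- For odd $k$, use part (i) with $q=1+\theta_k^2$, so that $m_k=1$ and $\log P_k=1.1^k+O(1)$.
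- For even $k$, use part (ii), so that $m_k=N_{k+1}N_{k+2}$ and $\log P_k=O(k^2)$.

Define $\ell_{k_0}=16^{k_0}$, $\ell_{k+1}=N_kP_k\ell_k$ and $\omega_k=4^k/\ell_k$. Then $\omega_{k+1}\le\omega_k/4$ and $\sum\omega_k\le1/4$. If $k'$ is the odd member of $\{k,k+1\}$, then $\log\ell_k=1.1^{k'}/0.21+O(k^3)$. Since $1.1^4<3/2$, for large $k$ we have
$$4\cdot1.1^k\le\log\ell_k\le6\cdot1.1^k,\qquad\ell_{k+3}\le\ell_k^{3/2}.\tag{3.6}$$

**Step 2.** We construct two scalar sequences. Let $E_k=\{jP_k\ell_k:0\le j<N_k\}$, and put
$$(\Delta_k,\Lambda_k)=\begin{cases}(E_{k+1}+E_{k+2},\ \{0\}),&k\text{ even},\\ (\{0\},\ E_{k+1}),&k\text{ odd}.\end{cases}$$
Then $|\Delta_k|=m_k$ and $\Delta_k+\Lambda_k=E_{k+1}+\Lambda_{k+1}$. With $M_{k_0}=0$ and $M_{k+1}=M_k+\ell_{k+2}$, define
$$\Omega_k=M_k+[0,\ell_k)+E_k+\Lambda_k\subset[M_k,M_{k+1}),\qquad g_k=|\Omega_k|^{-1/2}1_{\Omega_k}.$$

Write $\Delta_k=\{d_1,\dots,d_{m_k}\}$. The set $\Omega_{k+1}$ has $m_kP_k|\Omega_k|$ elements and is the disjoint union of the cells
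$$M_{k+1}+d_j+l+t\ell_k+[0,\ell_k),\tag{3.7}$$
where $1\le j\le m_k$, $l\in\Lambda_k$ and $0\le t<N_kP_k$. Let $w_{k+1}$ equal $\sigma_j(t)g_{k+1}$ on the cell (3.7), where $\sigma_j$ belongs to the $k$th code, and let it vanish off $\Omega_{k+1}$.

Put $\rho_k=1-k^{-2}$, $c_{k_0}=1$ and $c_{k+1}=\rho_kc_k$, so that $c_k\downarrow c_\infty>0$. Define
$$a^k=c_kR_k^{-1/2}(g_k+\rho_kw_{k+1}),\qquad v^k=c_kR_k^{1/2}(g_k-\rho_kw_{k+1}),$$
and let $a=\sum_ka^k$ and $v=\sum_kv^k$. On the cell (3.7),
$$a=c_{k+1}R_k^{-1/2}\big(\sigma_j(t)+\theta_k^{-1}\big)g_{k+1},\qquad v=c_{k+1}R_k^{1/2}\big(\theta_k-\sigma_j(t)\big)g_{k+1}.\tag{3.8}$$
Thus $a_n,v_n\ge0$, and $a_nv_n=0$ outside $\Omega_{k_0}$.

On $\Omega_k$ we have $\sum a_n^2\le C/R_k$ and $\sum v_n^2\le CR_k$. For large $k$ we also have $v_n\le Ck\ell_k^{-1/2}\le\exp(-1.1^k)$ there. So (3.5) gives
$$\sum_n\big(a_n^2+\mu(v_n)v_n^2\big)<\infty.\tag{3.9}$$

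Let $k$ be odd, and let $\bar\sigma=O(1/P_k)$ be the mean of the code. The set $\Omega_{k+1}$ consists of intervals of length $\ell_{k+1}$, each containing $N_k$ periods of $a$ and $v$. Sum $a_nv_{n+h}$ over the first $N_k-1$ periods of every such interval, and average over $0\le h<P_k\ell_k$. By (3.8), the result is
$$c_{k+1}^2(1-N_k^{-1})(\bar\sigma+\theta_k^{-1})(\theta_k-\bar\sigma),$$
which tends to $c_\infty^2$. Consequently,
$$\sup_{h\ge0}\sum_{n\ge m}a_nv_{n+h}\ge c_\infty^2\qquad\text{for every }m.\tag{3.10}$$

**Step 3.** We find a contractive filter that nearly carries $g_k$ to $w_{k+1}$. Extend the functions $\beta_j$ of the $k$th code periodically to $\mathbb Z$, and put
$$\tilde\beta_j(t)=\Big(1-\frac{|t|}{P_k}\Big)_+\beta_j(t),\qquad\Theta_k(s)=\sum_{j,t}\tilde\beta_j(t)\,e^{-s(\ell_{k+2}+d_j+t\ell_k)}.$$
Let $\mathcal F\ge0$ be the Fejér kernel, that is, the transform of $(1-|t|/P_k)_+$. The transform of $\tilde\beta_j$ at $\xi$ is $\sum_{\xi'}\hat\beta_j(\xi')\mathcal F(\xi-\xi')/P_k$, where $\xi'$ runs over the frequencies of $\mathbb Z_{P_k}$. The weights $\mathcal F(\xi-\xi')/P_k$ sum to one. Hence (2.3) gives $|\Theta_k|\le1$ on the imaginary axis.

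The function $\Theta_k$ is a real polynomial in $e^{-s\ell_k}$ of degree at most $3\ell_{k+3}/\ell_k$. By the maximum principle and Bernstein's inequality,
$$|\Theta_k(s)|\le1,\qquad|\Theta_k'(s)|\le3\ell_{k+3}\qquad(\operatorname{Re}s\ge0).\tag{3.11}$$

The sequence with transform $\Theta_k(\mathrm i\xi)\hat g_k(\xi)$ is a sum of pieces indexed by $(j,l)$. On the cell (3.7), now with any $t\in\mathbb Z$, the corresponding piece equals
$$|\Omega_k|^{-1/2}\beta_j(t)\sum_{0\le n<N_k}\big(1-|t/P_k-n|\big)_+ .$$
The last sum lies in $[0,1]$, and it agrees with the indicator of $[0,N_kP_k)$ except on one period at each end. Different pieces have disjoint supports, because the numbers $d_j+l$ are distinct multiples of $P_{k+1}\ell_{k+1}$. By (2.3),
$$\|\Theta_k(\mathrm i\,\cdot)\hat g_k-\hat w_{k+1}\|^2\le2\cdot4^{-k}+4/N_k\le C4^{-k}.\tag{3.12}$$
Here and below, norms of transforms are taken in $L^2([-\pi,\pi],d\xi/2\pi)$.

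**Step 4.** We define $S$ and $A$. Put
$$Z_k^0=R_k\frac{1-\rho_k\Theta_k}{1+\rho_k\Theta_k},\qquad Y_k(s)=\frac s{\omega_k}+\frac{\omega_{k+1}}s,\qquad Z_k=\frac1{1/Z_k^0+Y_k}.$$
On $\operatorname{Re}s>0$ we have $|Z_k^0|\le2k^4$, $|1/Z_k^0|\le2k^2$, $\operatorname{Re}(1/Z_k^0)\ge1/(2k^4)$ and $\operatorname{Re}Y_k\ge0$. Hence $\operatorname{Re}Z_k\ge0$, $|Z_k|\le2k^4$ and $|Z_kY_k|=|1-Z_k/Z_k^0|\le5k^6$. It follows that
$$|Z_k(s)|\le Ck^6\min\Big\{1,\frac{\omega_k}{|s|},\frac{|s|}{\omega_{k+1}}\Big\}.\tag{3.13}$$
So $Z=\sum_kZ_k$ is holomorphic on this half-plane. If $k$ is the first index with $\omega_k\le|s|$, then $|Z(s)|\le Ck^7$. By (3.6), this implies
$$|Z(s)|\le C\log(4/|s|)\qquad(\operatorname{Re}s>0,\ |s|\le2).\tag{3.14}$$

For real $s>0$ we have $0<sZ_k(s)\le\omega_k$. Lemma 2.2 therefore represents $Z$ by a nonzero measure $\nu$ of mass at most $1/4$. By (3.14), $\nu(\{0\})=0$.

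Let $H_1=L^2(\nu;\mathbb C)$, regarded as a real Hilbert space. Let $b$ be the constant function $1$, let $A=\langle b,\cdot\rangle$, and let $S$ be multiplication by $(1+\mathrm i\xi)^{-1}$. Then $\langle Sx,x\rangle=\|Sx\|^2$, so $S$ is firmly nonexpansive. It has dense range, and $Fix(S)=\{0\}$.

Put $\kappa_n=\langle S^nb,b\rangle$ for $n\ge1$, and $\kappa_n=0$ for $n\le0$. Since $Z$ is real on the positive axis,
$$\sum_n\kappa_n\zeta^n=\zeta Z(1-\zeta)\qquad(|\zeta|<1).$$
By (3.14), this function belongs to the Hardy space $H^2$. Thus $\kappa\in\ell^2$ and $\hat\kappa(\xi)=e^{-\mathrm i\xi}Z(1-e^{-\mathrm i\xi})$.

**Step 5.** We prove that
$$r:=v-\kappa*a\in\ell^2.\tag{3.15}$$
Each $v^k-\kappa*a^k$ lies in $\ell^2$, so it suffices to bound these norms summably for large $k$. Let
$$I_k=\{\xi:(P_k\ell_k)^{-1}\le|\xi|\le2^k/\ell_k\}.$$

We first show that $\hat g_k$ is concentrated on $I_k$. Let $\mathcal M_h$ denote the average of the translations by $0,\dots,h-1$.

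- Take $h=\lceil2\pi\ell_k2^{-k}\rceil$. Since $\Omega_k$ consists of intervals of length $\ell_k$, we have $\|g_k-\mathcal M_hg_k\|^2\le2(h-1)/\ell_k$. The multiplier of $\mathcal M_h$ has modulus at most $1/2$ for $2^k/\ell_k\le|\xi|\le\pi$.
- Take $h=P_k\ell_k$. An interval of this length contains at most $\ell_k$ points of $\Omega_k$, so $\|\mathcal M_hg_k\|^2\le1/P_k$. The multiplier has modulus at least $1/2$ for $|\xi|\le1/h$.

Hence $\|1_{I_k^c}\hat g_k\|\le C2^{-k/2}$. With (3.11) and (3.12), this gives
$$\|1_{I_k^c}\hat a^k\|+\|1_{I_k^c}\hat v^k\|\le Ck2^{-k/2}.$$
For $|\xi|\ge\ell_k^{-3}$ we have $|\hat\kappa|\le C\,1.1^k$, by (3.6) and (3.14). For smaller $|\xi|$ we use (3.14) and the bound $|\hat a^k|^2\le C\ell_{k+3}\le C\ell_k^{3/2}$, which follows from the size of the support. We obtain
$$\|1_{I_k^c}(\hat v^k-\hat\kappa\hat a^k)\|\le Ck\,1.1^k2^{-k/2}+C\ell_k^{-1/2}.\tag{3.16}$$

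Now let $\xi\in I_k$ and $s=1-e^{-\mathrm i\xi}$. Then $|s|/\omega_k+\omega_{k+1}/|s|\le C2^{-k}$ and $|s-\mathrm i\xi|\le\xi^2/2$. From (3.6), (3.11) and (3.13),
$$\sum_{j\ne k}|Z_j(s)|\le Ck^62^{-k},\qquad|Z_k(s)-Z_k^0(s)|=|Z_kZ_k^0Y_k|(s)\le Ck^82^{-k},$$
$$|Z_k^0(s)-Z_k^0(\mathrm i\xi)|\le Ck^6\ell_{k+3}\xi^2\le Ck^64^k\ell_k^{-1/2}.$$
Thus $|\hat\kappa(\xi)-Z_k^0(\mathrm i\xi)|\le Ck^82^{-k}$ on $I_k$. By (3.12) and the definition of $Z_k^0$, we also have $\|\hat v^k-Z_k^0(\mathrm i\,\cdot)\hat a^k\|\le Ck^42^{-k}$. Since $\|a^k\|\le C$,
$$\|1_{I_k}(\hat v^k-\hat\kappa\hat a^k)\|\le Ck^82^{-k}.$$
This bound and (3.16) are summable, because $1.1<\sqrt2$. This proves (3.15).

**Step 6.** We construct a sequence that is not Cauchy. Let $z_0=0$ and $z_{n+1}=S(z_n-a_nb)$. Then $Az_n=-(\kappa*a)_n=r_n-v_n$. For large $n$,
$$(a_{n+h}-a_n)(v_{n+h}-v_n)=-a_nv_{n+h}-a_{n+h}v_n .$$
Since $S$ is nonexpansive,
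$$\|z_{n+h+1}-z_{n+1}\|^2\le\|z_{n+h}-z_n\|^2-2a_nv_{n+h}+C\big(a_n^2+a_{n+h}^2+r_n^2+r_{n+h}^2\big).$$
Sum over $n\ge m$ and use (3.9), (3.10) and (3.15). This gives
$$\sup_h\|z_{m+h}-z_m\|\ge c_\infty\qquad\text{for all large }m.\tag{3.17}$$

**Step 7.** We show that (1.3) can stay close to $\{z_n\}$. By (3.4), $U0=0$, so $\Gamma\cap F=\{0\}$. Computing the resolvent of (1.4) gives $G_1y=\min\{y_+,\lambda\}$. Hence
$$Tx=S\big(x-\phi(Ax)b\big),\qquad\phi(y)=\gamma G_1y+\tau G_3\big(y-\gamma\|b\|^2G_1y\big).$$
The function $\phi$ is nondecreasing and $3$-Lipschitz, with $\phi(0)=0$ and $\phi(y)\ge\gamma y$ on $[0,\lambda]$. The numbers $e_n=-\phi(-v_n)$ satisfy $0\le e_n\le\min\{\mu(v_n),3\}v_n$.

Let $n$ be so large that $a_nv_n=0$ and $a_n\le\gamma\lambda$. We claim that for all $y\in\mathbb R$, with $d=\phi(y)-a_n$,
$$d\,(y+v_n)\ge\frac{d^2}3-|d|\Big(\frac{a_n}\gamma+e_n\Big)-2e_nv_n.\tag{3.18}$$
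If $v_n=0$, choose $y^*\in[0,a_n/\gamma]$ with $\phi(y^*)=a_n$, and use $d(y-y^*)\ge d^2/3$. If $a_n=0$, the claim follows in each of three cases.

- For $y\ge0$, we have $0\le d\le3y$.
- For $-v_n\le y\le0$, we have $|d|\le e_n\le3v_n$.
- For $y\le-v_n$, we have $d\le0$ and $|d|\le e_n+3|y+v_n|$.

Apply (3.18) with $y=Ax$. Since $\|b\|^2\le1/3$,
$$\begin{aligned}\|Tx-z_{n+1}\|^2-\|x-z_n\|^2&\le-2d\,(y+v_n-r_n)+d^2/3\\&\le3\big(a_n/\gamma+e_n+|r_n|\big)^2+4e_nv_n\\&\le C\big(a_n^2+r_n^2+\mu(v_n)v_n^2\big).\end{aligned}$$
The right side is summable. Therefore
$$\lim_{m\to\infty}\ \sup_{n\ge m}\|T^{n-m}z_m-z_n\|=0.\tag{3.19}$$
In particular, $\{z_n\}$ is bounded.

The map $x\mapsto\phi(Ax)b$ is a $\frac34$-contraction, so $x\mapsto x-\phi(Ax)b$ is onto and $T$ has dense range. Since $f$ is constant and $\alpha_n<1$, each step of (1.3) is continuous with dense range. The same is then true of $x_0\mapsto x_m$.

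Take $m$ large, and choose $x_0$ with $\|x_m-z_m\|\le c_\infty/6$. By (3.19) and Lemma 2.1, $\|x_n-z_n\|\le c_\infty/3$ for all $n\ge m$. By (3.17), $\{x_n\}$ is not Cauchy. It converges weakly to $0$ by Proposition 2.1(iii) and Lemma 2.1. ∎

**Corollary 3.1.** Fix a gauge $\mu\le1/2$ and a summable sequence $\{\alpha_n\}\subset[0,1)$. Then (1.3) converges strongly for all data with $S$ and $B_1$ odd, $0\in\Gamma\cap F$ and (3.1) if and only if $\mathcal I(\mu)=\infty$.

**Proof.** Sufficiency is Theorem 3.1. If $\mathcal I(\mu)<\infty$, put
$$Uy=y-\operatorname{sgn}(y)\int_0^{|y|}2\mu(2t)\,dt\qquad(y\in\mathbb R).$$
This mapping is odd and firmly nonexpansive, and it satisfies (3.1). It also satisfies (3.4) with the gauge $2\mu(2\,\cdot)$, whose integral is finite by (2.2). Apply Theorem 3.2. ∎

**Remark 3.1.** Theorem 3.1 does not identify the limit. With summable weights, the limit need not solve the variational inequality that selects it in [4].

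**Remark 3.2.** If $U$ is odd in Theorem 3.2, both constituent methods converge strongly. Method (1.1) does so by [10], and the iterates of (1.2) stay on a line. It is their composition that loses strong convergence.

We end with a family that starts from the range operators in Example 3.1 of [4].

**Example 3.1.** Let $H_2=\mathbb R$ and let $B_2$ be (1.4). For $0\le p\le8$, put $U_p0=0$ and
$$U_py=\Big(1-\frac1{4\,[\log\log(e^e+1/|y|)]^{p}}\Big)y\qquad(y\ne0).$$
The derivative of $I-U_p$ lies in $[0,(1+p/e)/4]\subset[0,1]$, so $U_p$ is firmly nonexpansive. Also $U_0y=\frac34y$. The terms of the series in (2.2) have order $k^{-p/2}$.

For $p\le2$, the iteration (1.3) with summable weights therefore converges strongly for every $A$ and all odd $S$ and $B_1$. For $2<p\le8$, it can fail to converge strongly with $B_1=0$ and a linear $S$, although the solution is unique.

## References

[1] Censor, Y. and Segal, A. (2009) The Split Common Fixed Point Problem for Directed Operators. *Journal of Convex Analysis*, **16**, 587-600.

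[2] Byrne, C., Censor, Y., Gibali, A. and Reich, S. (2012) The Split Common Null Point Problem. *Journal of Nonlinear and Convex Analysis*, **13**, 759-775.

[3] Kazmi, K.R. and Rizvi, S.H. (2014) An Iterative Method for Split Variational Inclusion Problem and Fixed Point Problem for a Nonexpansive Mapping. *Optimization Letters*, **8**, 1113-1124.

[4] Wang, K.W., Zhao, Y.L. and Zhao, Z.R. (2023) An Iterative Method for Split Variational Inclusion Problem and Split Fixed Point Problem for Averaged Mappings. *Journal of Applied Mathematics and Physics*, **11**, 1541-1556.

[5] Genel, A. and Lindenstrauss, J. (1975) An Example Concerning Fixed Points. *Israel Journal of Mathematics*, **22**, 81-86.

[6] Güler, O. (1991) On the Convergence of the Proximal Point Algorithm for Convex Minimization. *SIAM Journal on Control and Optimization*, **29**, 403-419.

[7] Hundal, H.S. (2004) An Alternating Projection That Does Not Converge in Norm. *Nonlinear Analysis*, **57**, 35-61.

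[8] Bauschke, H.H. and Tung, T.T. (2026) Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly. arXiv:2605.25491.

[9] Bùi, M.N., Luo, H. and Wang, X. (2026) The Douglas-Rachford Algorithm for Normal Cones Converges Only Weakly. arXiv:2610.26147.

[10] Baillon, J.B., Bruck, R.E. and Reich, S. (1978) On the Asymptotic Behavior of Nonexpansive Mappings and Semigroups in Banach Spaces. *Houston Journal of Mathematics*, **4**, 1-9.

[11] Brézis, H. and Browder, F.E. (1976) Nonlinear Ergodic Theorems. *Bulletin of the American Mathematical Society*, **82**, 959-961.

[12] Bauschke, H.H. and Combettes, P.L. (2011) Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York.

[13] Akhiezer, N.I. (1965) The Classical Moment Problem and Some Related Questions in Analysis. Oliver and Boyd, Edinburgh.

[14] Singer, J. (1938) A Theorem in Finite Projective Geometry and Some Applications to Number Theory. *Transactions of the American Mathematical Society*, **43**, 377-385.

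[15] Ireland, K. and Rosen, M. (1990) A Classical Introduction to Modern Number Theory. 2nd Edition, Springer, New York.

[16] Rudnick, Z. and Waxman, E. (2019) Angles of Gaussian Primes. *Israel Journal of Mathematics*, **232**, 159-199.

[17] Golomb, S.W. and Gong, G. (2005) Signal Design for Good Correlation. Cambridge University Press, Cambridge.

[18] Brune, O. (1931) Synthesis of a Finite Two-Terminal Network Whose Driving-Point Impedance Is a Prescribed Function of Frequency. *Journal of Mathematics and Physics*, **10**, 191-236.

[19] Zames, G. and Falb, P.L. (1968) Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities. *SIAM Journal on Control*, **6**, 89-108.
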